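# Matérn Gaussian Process Regression Misses the Minimax Uniform Rate on the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matérn Gaussian processes (GPs) are a default prior for nonparametric regression and achieve optimal mean-square rates on $[0,1]^d$, but many of their uses require accuracy at every input. We show that optimal uniform accuracy fails. For every $d\ge5$, every Matérn smoothness, every Hölder class, and every deterministic schedule of amplitudes and length scales, the posterior misses the minimax supremum-norm rate by a power of the sample size. With fixed hyperparameters the error can diverge: for the Matérn-5/2 prior, it does so for a continuously differentiable regression function in seven dimensions. The design is uniform and the likelihood is correctly specified. Our main contribution is an analysis of how the posterior mean carries errors from the faces of the cube to its corners. It rests on an explicit solution of a fractional polyharmonic equation outside a cone.

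## 1 Introduction

Gaussian process (GP) regression is often used to optimize an unknown function, to certify a constraint, or to draw a credible band. In each case one badly estimated input can spoil the result, so the relevant loss is the supremum norm. For a $\beta$-Hölder function on $[0,1]^d$ and $n$ noisy observations, the minimax rate in this norm is $(\log n/n)^{\beta/(2\beta+d)}$ (Stone, 1982). A Matérn prior of matching smoothness is rate-optimal in mean square (van der Vaart and van Zanten, 2011). Is it also rate-optimal uniformly, at least up to logarithms? As far as we know, this question has remained open for the ordinary Matérn kernel on the cube.

We answer it negatively for all $d\ge5$. We show that (1) the loss is polynomial in $n$, (2) no choice of smoothness and no deterministic tuning of the other hyperparameters removes it, and (3) in high enough dimension a fixed prior is not even consistent.

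Earlier guarantees in strong norms are mostly of two kinds. The first obtains optimal rates from a convenient basis: wavelets (Giné and Nickl, 2011; Castillo, 2014), B-splines (Yoo and Ghosal, 2016), or Fourier-like kernel eigenfunctions (Yang et al., 2017). The recent Sobolev-norm results of Dolera et al. (2026) also concern series priors. The second kind covers the Matérn kernel itself but passes through a Sobolev embedding, which costs $d/2$ derivatives (Fischer and Steinwart, 2020). The first kind of result suggests that, for Hölder functions, this cost is an artifact of the proof. We find that for smooth Matérn priors at least $(d-5)/2$ derivatives really are lost.

After fixing notation in Section 2, we state the lower bounds in Section 3. Their source is that the posterior mean solves an elliptic equation *outside* the cube. In Section 4 we show that this equation has a solution that vanishes slowly at a corner, and that data on a face can excite it. In Section 5 we transfer this behavior to random samples. Proofs are in the appendices.

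## 2 Matérn Gaussian process regression

Let $X_1,\dots,X_n$ be independent and uniform on $\Omega=[0,1]^d$, with empirical measure $P_n$. Given the inputs, the responses $Y_i\sim\mathcal N(f_0(X_i),\sigma^2)$ are independent, with $\sigma>0$ fixed. We write $\|\cdot\|_\infty$ for the supremum over $\Omega$ and $C^\beta$ for the Hölder space on $\Omega$.

Fix a smoothness $\nu>0$ and put
$$s=\nu+d/2,\qquad A_m=(m^2-\Delta)^s,\qquad A=A_0,\qquad |u|_s^2=\langle Au,u\rangle .$$
The Matérn prior with amplitude $\tau$ and length scale $\ell$ is the centered stationary GP on $\mathbb R^d$ whose reproducing kernel Hilbert space has squared norm $\tau^{-2}\langle A_{1/\ell}u,u\rangle$. Define the *bandwidth* $h$ by $h^{2s}=\sigma^2/(n\tau^2)$.

Let $S_nf$ minimize $P_n(u-f)^2+h^{2s}\langle A_{1/\ell}u,u\rangle$ over $u\in H^s(\mathbb R^d)$. Equivalently, $u=S_nf$ solves
$$h^{2s}A_{1/\ell}u+uP_n=fP_n. \tag{1}$$
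The posterior mean $\hat f_n$ equals $S_nf_0$ plus a centered noise term that does not depend on $f_0$. The posterior is Gaussian, so if $\|\hat f_n-f_0\|_\infty\ge r$, it gives mass at most $1/2$ to $\{f:\|f-f_0\|_\infty<r\}$. Lower bounds for $\hat f_n$ are therefore lower bounds on posterior contraction.

## 3 Lower bounds on the uniform error

Our first result allows the hyperparameters to be tuned with knowledge of $n$ and $\beta$.

**Theorem 3.1.** *Let $d\ge5$ and $\nu,\beta>0$. There is $\delta=\delta(d,\nu,\beta)>0$ such that, for all deterministic sequences $\tau_n,\ell_n>0$, some $f_0\in C^\beta$ satisfies*
$$\limsup_{n\to\infty}\ \Pr\Big\{\|\hat f_n-f_0\|_\infty\ge n^{-\frac{\beta}{2\beta+d}+\delta}\Big\}=1 .$$

For a fixed prior we can quantify the loss. Throughout, $k$ is an integer such that
$$5\le k\le d,\qquad (k-3)\sqrt k\le 2\nu+d. \tag{2}$$
The choice $k=5$ is always allowed when $d\ge5$, because $2\sqrt5<5$.

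**Theorem 3.2.** *Assume (2). There is $\kappa>\min(1,2\nu)\,(k-5)/2$ such that, for all fixed $\tau,\ell,\beta>0$, some $f_0\in C^\beta$ satisfies*
$$\limsup_{n\to\infty}\ \Pr\Big\{\|\hat f_n-f_0\|_\infty\ge n^{\frac{\kappa-\beta}{2\nu+d}}\Big\}=1 .$$

Both theorems are proved in Appendix F.

**Example 3.3.** If $\beta\le\min(1,2\nu)(k-5)/2$, the error tends to infinity along a subsequence. For any $\nu$ and $\beta$ this happens in all sufficiently high dimensions. Some common cases follow.

| Prior smoothness $\nu$ | Smoothness $\beta$ of $f_0$ | $k$ | Divergence for |
|---|---|---|---|
| 1/2 | 1/2 | 6 | $d\ge7$ |
| 3/2 | 3/2 | 8 | $d\ge12$ |
| 5/2 | 1 | 7 | $d\ge7$ |
| 5/2 | 5/2 | 10 | $d\ge18$ |

The underlying quantity is the norm of $S_n$ on bounded functions, known as its *Lebesgue constant*. For kernel interpolation at quasi-uniform points, De Marchi and Schaback (2010) proved an $O(\sqrt n)$ bound, and Hangelbroek et al. (2010) proved boundedness for Sobolev kernels on closed manifolds. Bånkestad et al. (2026) study a different boundary effect, the inflation of the posterior variance.

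## 4 Solutions outside a corner

Near the origin, the cube looks like the orthant $K=[0,\infty)^d$. At scales between $h$ and $\min(1,\ell)$, a fit to zero data is nearly zero on $K$ and nearly solves $Au=0$ elsewhere. This motivates the following definition. Write $r=|x|$, and call $u$ *admissible* if $\int|u|(1+r)^{-d-2s}\,dx<\infty$.

**Definition 4.1.** A **cone solution** is an admissible $u\in H^s_{\rm loc}(\mathbb R^d\setminus\{0\})$ with $u=0$ on $K$ and $Au=0$ on $K^c$.

At a flat boundary, solutions vanish to order $s$. We need one that vanishes at the corner to order less than $s-1$. We begin with an exact solution for a circular cone.

**Proposition 4.2.** *Assume (2), let $c=(k-3)/(2s)$, and let $e\in\mathbb R^k$ be a unit vector. The function*
$$w_0(x)=\frac{(e\cdot x+c|x|)_+^{\,s}}{(|x|+e\cdot x)^{(k-3)/2}},\qquad x\in\mathbb R^k,$$
*taken to be zero on the cone $\{e\cdot x\le-c|x|\}$, satisfies $(-\Delta)^sw_0=0$ outside that cone.*

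See Appendix B for the proof. When $e=-(1,\dots,1)/\sqrt k$, condition (2) says that this cone contains $[0,\infty)^k$. A comparison of quadratic forms then gives a slowly vanishing solution for the orthant (Appendix C). Fix a smooth cutoff $\chi$ that equals one on $\{r\le1\}$ and is supported in $\{r\le2\}$.

**Proposition 4.3.** *Assume (2).*

*(a) There are $z\in(0,(d-k+3)/2)$ and a nonzero real function $\Theta$ on the unit sphere such that $w_*=r^{\nu+z}\Theta$ and $u_*=r^{\nu-z}\Theta$ are cone solutions. No nonzero cone solution is homogeneous of a degree in $[\nu,\nu+z)$.*

*(b) For all but countably many $\gamma\in(0,d/2)$, the only cone solution with $\sup_{t>0}t^{-\nu-\gamma}\|\chi W(t\,\cdot)\|_{H^s}<\infty$ is $W=0$.*

We must also show that this solution responds to data on a face. Call $\varphi\in C_c^\infty(\mathbb R^d)$ a *face cutoff* if it is supported in $\{x_2>0,\dots,x_d>0\}$. Let $p(x)=(-x_1)_+^{s-1}$, and write $[A,\varphi]p=A(\varphi p)-\varphi Ap$.

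**Proposition 4.4.** *After a permutation of the coordinates of $u_*$, there is a real face cutoff $\varphi$ with $\langle[A,\varphi]p,u_*\rangle\ne0$.*

The proof is in Appendix D. The closest precedent for our mechanism is the failure of the Agmon–Miranda maximum principle for higher-order differential equations in certain conical domains of dimension at least four (Maz'ya and Rossmann, 1992; Pipher and Verchota, 1992). The analysis of corners through homogeneous solutions goes back to Kondrat'ev (1967). The device of differentiating a solution whose leading boundary term vanishes appears in Kozlov et al. (2001). Our setting requires the specific cone $K$, including its edges, and an operator that is nonlocal unless $s$ is an integer.

## 5 Finite samples

In one dimension $|\xi|^{2s}=(\xi+i0)^s(\xi-i0)^s$, and the Fourier transform of $p$ is a multiple of $(\xi+i0)^{-s}$. Hence $q=Ap$ is a distribution in $x_1$, supported in $\{x_1\ge0\}$ and homogeneous of degree $-s-1$.

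Fix $\zeta\in C_c^\infty((0,1))$ with integral one. Let $p_\varepsilon$ and $q_\varepsilon$ be the convolutions of $p$ and $q$ in $x_1$ with $\zeta_\varepsilon=\varepsilon^{-1}\zeta(\cdot/\varepsilon)$. Then
$$Ap_\varepsilon=q_\varepsilon,\qquad p_\varepsilon=\varepsilon^{s-1}p_1(\cdot/\varepsilon),\qquad q_\varepsilon=\varepsilon^{-s-1}q_1(\cdot/\varepsilon).$$
On $[0,\infty)$, both $p_1$ and $q_1$ are square-integrable and have bounded derivatives of all orders. With $\varphi$ from Proposition 4.4 and $R\ge1$, define
$$f_n(x)=\varphi\Big(\frac{x}{Rh}\Big)\,(p_1+q_1)\Big(\frac{x_1}{h}\Big),\qquad x\in\Omega .$$
This function is a thin ripple along one face, at distance of order $Rh$ from the corner. It is bounded, and $\|f_n\|_{C^\beta}\le C_\beta h^{-\beta}$ for $h\le1$.

**Theorem 5.1.** *Assume (2). There is $\theta=\theta(d,\nu,k)>(k-5)/2$ with the following property. Suppose that $h\to0$, $nh^d/\log n\to\infty$, $R\to\infty$, and*
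$$R=o\big(\min\{1/h,\ \ell/h,\ nh^d\}\big).$$
*Then $R^{-\theta}\|S_nf_n-f_n\|_\infty\to\infty$ in probability.*

The proof is in Appendix E. The exponent has a simple informal explanation. The ripple prescribes a normal derivative of order $s-1$, so the fit outside the cube has size $R^{s-1}$ at distance $Rh$. Toward the corner the fit decays like $w_*$. At distance $h$ from the corner it therefore still has size $R^{s-1-\nu-z}=R^{d/2-1-z}$.

**Remark 5.2.** Inequalities (9) and (10) below give $\|S_nf\|_\infty\le Ch^{-d/2}\|f\|_\infty$ with probability tending to one. If $\nu\ge1/2$ is large enough that $k=d$ satisfies (2), the Lebesgue constant of a fixed Matérn prior thus lies between $h^{-(d-5)/2}$ and $Ch^{-d/2}$.

## 6 Discussion

We have shown that Matérn priors on the cube cannot attain the minimax uniform rate over Hölder classes when $d\ge5$. Gaussian spline priors do attain it on the same domain (Yoo and Ghosal, 2016). The obstacle is the way a stationary kernel links boundary points through the exterior of the domain.

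Several questions remain. First, we do not settle $2\le d\le4$, nor do we identify the exact exponent. Second, our compactness argument gives no explicit sample size, and the effect may need very large samples to become visible. Finally, we treat deterministic hyperparameters only. The behavior of data-driven choices at the corners is not addressed here.

# Appendix

## A Preliminaries

We use the following standard facts, uniformly in $m\in[0,1]$.

**Kernels and commutators.** Off the diagonal, the kernel of $A_m$ is smooth, is bounded by $C|x-y|^{-d-2s}$, and converges to that of $A$ as $m\to0$. Its derivatives decay at least as fast. Thus $A_mu$ is a distribution whenever $u$ is admissible.

The operator $A_1$ is an elliptic pseudodifferential operator, and $A_m-A:H^a\to H^{a+2-2s}$ has norm $O(m^2)$. Hence $[A_m,\omega]:H^a\to H^{a+1-2s}$ is bounded if $\omega$ and all its derivatives are bounded. For $\varphi,\tilde\varphi\in C_c^\infty$ with $\tilde\varphi=1$ near $\operatorname{supp}\varphi$, it follows that
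$$\|[A_m,\varphi]u\|_{H^{a+1-2s}}\le C\Big(\|\tilde\varphi u\|_{H^a}+\int|u|(1+r)^{-d-2s}\Big). \tag{3}$$
In particular, a solution of $Au=0$ on an open set is smooth there.

**Orthogonality.** Let $K'$ be a closed convex cone with nonempty interior. If $E\in H^{-s}$ is supported in $K'$ and $v\in H^s$ vanishes on $K'$, then
$$\langle E,v\rangle=0. \tag{4}$$
Indeed, $v(\cdot+y)$ vanishes near $K'$ for $y$ in the interior of $K'$, and we may let $y\to0$. If $v$ has compact support, it suffices that $E$ be in $H^{-s}$ near that support.

**Lemma A.1.** *For $U\in H^s(\mathbb R^d)$ put $N(U)=|U|_s+\|U\|_{L^2(\Omega)}$. Then $|U(x)|\le C(1+r)^sN(U)$, and $\|\varphi U\|_{H^s}\le C_\varphi N(U)$ for every $\varphi\in C_c^\infty$.*

*Proof.* Split $U$ at frequency $|\xi|=1$. The high part has $H^s$ norm, and hence supremum, at most $C|U|_s$. By Cauchy–Schwarz, every derivative of the low part of order greater than $\nu$ is bounded by $C|U|_s$. The low part therefore differs from its Taylor polynomial of degree $\lfloor\nu\rfloor$ by at most $Cr^{\lfloor\nu\rfloor+1}|U|_s$. That polynomial is controlled by its $L^2(\Omega)$ norm, which is at most $CN(U)$. Finally, $\lfloor\nu\rfloor+1\le s$. ∎

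Let $\chi_i=\chi_0(2^{-i}\cdot)$, $i\in\mathbb Z$, be a smooth radial partition of unity on $\mathbb R^d\setminus\{0\}$, with $\chi_0$ supported in $\{1/2\le r\le2\}$.

**Lemma A.2.** *Let $U,V\in H^s_{\rm loc}(\mathbb R^d\setminus\{0\})$ be admissible, and suppose that*
$$\sum_{i,j}2^{-(s+d/2)|i-j|}\,|\chi_iU|_s\,|\chi_jV|_s<\infty .$$
*Then $\sum_j\langle AU,\chi_jV\rangle=\sum_i\langle\chi_iU,AV\rangle$.*

*Proof.* Both sides are iterated sums of $\langle A(\chi_iU),\chi_jV\rangle$. This term is bounded by a constant times the displayed summand. For $|i-j|\le2$ the bound is Cauchy–Schwarz. Otherwise it follows from the kernel bound and the scaled Poincaré inequality $\|\chi_iU\|_{L^1}\le C2^{i(s+d/2)}|\chi_iU|_s$. Now apply Fubini's theorem. ∎

**Homogeneous functions.** For $|\operatorname{Re}z|<s+d/2$ and $\Theta\in L^2(\mathbb S^{d-1})$, we have, away from the origin,
$$A(r^{s-d/2+z}\Theta)=r^{-s-d/2+z}M_z\Theta, \tag{5}$$
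where $M_z$ multiplies spherical harmonics of degree $j$ by
$$m_j(z)=4^s\prod_{\pm}\frac{\Gamma\big((j+d/2+s\pm z)/2\big)}{\Gamma\big((j+d/2-s\pm z)/2\big)}.$$
This follows from the Fourier transform of homogeneous functions (Stein and Weiss, 1971, Ch. IV) by analytic continuation. It holds in every dimension.

## B Proof of Proposition 4.2

Work in $\mathbb R^k$, and note that $0<c\le k^{-1/2}$. Put $t=e\cdot x$ and $b=(k-1)/2$. Let $y=(x-te)/(r+t)\in\mathbb R^{k-1}$ be the stereographic coordinate of $x/r$. Then
$$|y|^2=\frac{r-t}{r+t},\qquad J:=\frac2{1+|y|^2}=\frac{r+t}{r}.$$
We quote two facts.

1. The operator on $\mathbb S^{k-1}$ with eigenvalues $\Gamma(j+b+s)/\Gamma(j+b-s)$ maps $J^{s-b}v(y)$ to $J^{-s-b}(-\Delta_y)^sv$, for compactly supported $v$. This is conformal covariance (Branson, 1995). It holds for all $s>0$ by analytic continuation, and for nonsmooth $v$ in the sense of distributions.
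2. For all $s>0$, $(-\Delta_y)^s(1-|y|^2)_+^{s-1}=0$ in the open unit ball (Abatangelo et al., 2018).

By the duplication formula for $\Gamma$, the operator in the first fact is $M_{1/2}$ in dimension $k$.

Since $(k-3)/2=cs$, direct differentiation gives
$$\partial_ew_0=s(1-c^2)\,(t+cr)_+^{s-1}(r+t)^{-cs}=C\,r^{s-b}J^{s-b}\Big(\frac{1+c}{1-c}-|y|^2\Big)_+^{s-1}.$$
The two facts and (5) show that $\partial_e(-\Delta)^sw_0=0$ on $\{t+cr>0\}$.

On that set, $(-\Delta)^sw_0$ is smooth and homogeneous of degree $-s-cs<0$. A ray in direction $e$ that starts in the set stays in it. Along the ray, $(-\Delta)^sw_0$ is constant and tends to zero, so it vanishes. ∎

## C Proof of Proposition 4.3

Let $\mathcal H$ be the space of functions in $H^s(\mathbb S^{d-1})$ that vanish on $K$. Let $Q_z:\mathcal H\to\mathcal H^*$ be the operator induced by $M_z$. By (4) and (5), for $\Theta\in\mathcal H$ the function $r^{\nu+z}\Theta$ is a cone solution exactly when $Q_z\Theta=0$.

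The family $Q_z$ is holomorphic and even in $z$, and it is self-adjoint for real $z$. Since $m_j(z)\sim j^{2s}$ locally uniformly in $z$, each $Q_z$ is a compact perturbation of a coercive operator.

The numbers $m_j(0)$ are nonnegative, and only finitely many are zero. A nonzero finite sum of spherical harmonics cannot vanish on $K$. Hence $Q_0$ is positive definite and invertible. By the analytic Fredholm theorem, $Q_z$ is invertible outside a discrete set.

**Part (a).** Take $e=-(1,\dots,1)/\sqrt k$, and regard $w_0$ as a function on $\mathbb R^d$ of the first $k$ coordinates. It lies in $H^s_{\rm loc}$, because $t_+^s$ does and because its degree $s-(k-3)/2$ exceeds $s-k/2$. Its zero set is a convex cone $K'$, which strictly contains $K$ since $c\le k^{-1/2}$. Thus
$$w_0=r^{\nu+z_0}\Theta_0,\qquad \Theta_0\in\mathcal H,\qquad z_0=(d-k+3)/2 .$$
By Proposition 4.2, $Aw_0$ is supported in $K'$. Applying (4) to $K'$ gives $\langle Q_{z_0}\Theta_0,\Theta_0\rangle=0$.

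Suppose $Q_z$ were invertible for all $z\in[0,z_0)$. By continuity $Q_{z_0}$ would be positive semidefinite, so $Q_{z_0}\Theta_0=0$. Then $w_0$ would be smooth on $K^c$. This is false, because $w_0$ behaves like $t_+^s$ across $\partial K'$.

Let $z\in(0,z_0)$ be the first point at which $Q_z$ is singular, and let $\Theta$ be a real null vector. Since $Q_{-z}=Q_z$, part (a) follows.

**Part (b).** For all but countably many $\gamma$, the operator $Q_{-\gamma+iy}$ is invertible for every real $y$. Fix such a $\gamma$, and let $W$ be as in the statement. Take $\alpha\in C_c^\infty(\mathbb R)$ and $\Psi\in L^2(\mathbb S^{d-1})$, viewed as an element of $\mathcal H^*$. Define
$$V=\int\alpha(y)\,r^{\nu-\gamma+iy}\,Q_{-\gamma+iy}^{-1}\Psi\,dy .$$
Then $V$ vanishes on $K$. Integration by parts in $y$ gives $|\chi_jV|_s\le C2^{-\gamma j}(1+|j|)^{-2}$, while $|\chi_iW|_s\le C2^{\gamma i}$. Lemma A.2, (4), and (5) yield
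$$0=\sum_i\langle\chi_iW,AV\rangle=\int_{\mathbb R}e^{-(\nu+\gamma)t}\,\langle W(e^t\cdot),\Psi\rangle_{\mathbb S^{d-1}}\Big(\int\alpha(y)e^{iyt}\,dy\Big)dt .$$
Since $\alpha$ is arbitrary, the bounded function $e^{-(\nu+\gamma)t}\langle W(e^t\cdot),\Psi\rangle_{\mathbb S^{d-1}}$ has zero Fourier transform. Since $\Psi$ is arbitrary, $W=0$. ∎

## D Proof of Proposition 4.4

The result follows from two regularity lemmas, proved below. Let $\Sigma$ be the set of points of $K$ with at least two zero coordinates.

**Lemma D.1.** *If $\langle[A,\varphi]p,u_*\rangle=0$ for every face cutoff $\varphi$, then $\varphi u_*\in H^{s+1}$ for every face cutoff $\varphi$.*

**Lemma D.2.** *Let $u\in H^s$ be real, compactly supported, and zero on $K$. Suppose $A_1u=\psi+E$ with $\psi\in H^{1-s}$ and $\operatorname{supp}E\subset K$. If $u\in H^{s+1}_{\rm loc}(\mathbb R^d\setminus\Sigma)$, then $u\in H^{s+1}$.*

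Suppose the proposition fails. By linearity the pairing then vanishes for complex face cutoffs too. Lemma D.1, applied to each face, shows that $u_*$ is locally in $H^{s+1}$ off $\Sigma$. The same is then true of $w_*=r^{2z}u_*$.

Since $z>0$, we have $\chi w_*\in H^s$. By (3), Lemma D.2 applies to $\chi w_*$ with $E=\chi Aw_*$. Hence every $\partial_jw_*$ lies in $H^s_{\rm loc}(\mathbb R^d)$. At least one is nonzero, and it is a cone solution of degree $\nu+z-1$.

By Sobolev embedding, this derivative is Hölder continuous of every order $\nu'<\nu$. Its Taylor polynomial at the origin is zero because it vanishes on $K$, so it is $O(r^{\nu'})$. Its degree therefore lies in $[\nu,\nu+z)$, contradicting Proposition 4.3(a). ∎

### D.1 Proof of Lemma D.1

We use the half-space Wiener–Hopf factorization (see Grubb, 2015). Write $x=(x_1,x')$ and $L=(1-\Delta_{x'})^{1/2}$, so that $A_1=(L+\partial_1)^s(L-\partial_1)^s$. Powers of $L+\partial_1$ preserve support in $\{x_1\ge0\}$, and powers of $L-\partial_1$ preserve support in $\{x_1\le0\}$.

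Fix a face cutoff $\varphi$. By (3), $A_1(\varphi u_*)=\psi+E$, where $\psi\in H^{1-s}$ and $E=\varphi Au_*$ is supported in $\{x_1\ge0\}$. Put $G=(L+\partial_1)^{-s}\psi\in H^1$. Applying $(L+\partial_1)^{-s}$ and comparing supports gives
$$(L-\partial_1)^s(\varphi u_*)=1_{\{x_1<0\}}G,\qquad E=-(L+\partial_1)^s\big(1_{\{x_1>0\}}G\big).$$
It suffices to show that $G$ has zero trace on $\{x_1=0\}$, since then $1_{\{x_1<0\}}G\in H^1$.

Let a subscript $\xi'$ denote integration against $e^{-ix'\cdot\xi'}\,dx'$. Apply the hypothesis to the face cutoff $\varphi e^{-ix'\cdot\xi'}$. We have $p_\varepsilon\to p$ in $H^{s-1}_{\rm loc}$ and $\varphi q_\varepsilon u_*=0$. Hence (3) and the kernel bound give
$$0=\lim_{\varepsilon\to0}\langle E_{\xi'},p_\varepsilon\rangle=\Gamma(s)\lim_{\varepsilon\to0}\int\zeta_\varepsilon(t)\,(\partial_1^{-s}E_{\xi'})(t)\,dt,$$
where $\partial_1^{-s}$ is convolution with $t_+^{s-1}/\Gamma(s)$.

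For a number $l>0$, the operator $\partial_1^{-s}(l+\partial_1)^s$ is the identity plus convolution with a locally bounded function supported in $[0,\infty)$. To see this, expand its Laplace transform $(1+l/\lambda)^s$ in powers of $1/\lambda$. For almost every $\xi'$ we have $G_{\xi'}\in H^1(\mathbb R)$, and the right side of the last display equals $-\Gamma(s)G_{\xi'}(0)$. So the trace vanishes. ∎

### D.2 Proof of Lemma D.2

**Step 1: translations.** We start from the difference-quotient argument of Savaré (1998). Let $T_yu=u(\cdot+y)$ and $d\Lambda=(1+|\xi|^2)^s|\hat u|^2d\xi$. Put
$$\Phi(y)=\|T_yu-u\|_{H^s}^2=2\int(1-\cos y\cdot\xi)\,d\Lambda .$$
For $y\in K$, the function $T_yu$ vanishes on $K$. By (4),
$$\Phi(y)=2\langle\psi,u-T_yu\rangle,\qquad F_j(u):=\lim_{t\downarrow0}\frac{\Phi(te_j)}t=-2\langle\psi,\partial_ju\rangle. \tag{6}$$
The triangle inequality then gives $\Phi(y)\le C|y|$ for all $y$. Averaging over $|y|\le1/T$ gives $\Lambda(|\xi|>T)\le C/T$ for all $T>0$. Our aim is to prove $F_j(u)=0$.

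**Step 2: faster decay in a sector.** Fix $i\ne j$. By (6),
$$\Phi(te_i)+\Phi(te_j)-\Phi(te_i+te_j)=2\langle\psi,(T_{te_i}-1)(T_{te_j}-1)u\rangle=O(\min\{t^{3/2},1\}).$$
The integral of the left side against $t^{-2}dt$ over $(\eta,\infty)$ is therefore bounded uniformly in $\eta>0$.

Now $\int_\eta^\infty(1-\cos ta)t^{-2}dt$ equals $\pi|a|/2+O(\eta a^2)$ and also lies in $[0,2/\eta]$. Use the first estimate where $|\xi|\le1/\eta$ and the second elsewhere. By the tail bound on $\Lambda$, the errors integrate to $O(1)$. Letting $\eta\to0$ gives
$$\int\big(|\xi_i|+|\xi_j|-|\xi_i+\xi_j|\big)\,d\Lambda<\infty. \tag{7}$$

**Step 3: rescaling.** For $\eta\in(0,1)$ let $U_\eta=\eta^{-\nu-1/2}u(\eta\,\cdot)$. Then $A_\eta U_\eta=\psi_\eta+E_\eta$, where $E_\eta$ is supported in $K$ and $\|\psi_\eta\|_{H^{1-s}}\le C\eta^{1/2}$.

The measure $d\Lambda_\eta=(\eta^2+|\xi|^2)^s|\hat U_\eta|^2d\xi$ satisfies $\Lambda_\eta(B)=\eta^{-1}\Lambda(B/\eta)$. By Step 1 and (7),
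$$\Lambda_\eta(\mathbb R^d)\le C/\eta,\qquad \Lambda_\eta(|\xi|>T)\le C/T,\qquad \Lambda_\eta(\xi_i>1,\ \xi_j<-1)\to0 .$$
It follows that $E_\eta$ is bounded in $H^{-s}$, and that $\hat E_\eta\to0$ in $L^2$ on bounded subsets of $\{\xi_i>1,\xi_j<-1\}$.

Fix an even integer $N>2s$ and let $\mathbf 1=(1,\dots,1)$. Within distance $t$ of $K$ we have $U_\eta=(T_{t\mathbf 1}-1)^NU_\eta$, because the translated terms vanish there. The tail bound gives
$$\int_{\operatorname{dist}(x,K)\le t}U_\eta^2\le C\int\min(1,t|\xi|)^{2N}|\xi|^{-2s}\,d\Lambda_\eta\le Ct^{2s+1}. \tag{8}$$
In the same way, $B_\eta=(T_{4\cdot\mathbf 1}-1)^NU_\eta$ is bounded in $H^{s+1/4}$.

**Step 4: $B_\eta\to0$ in $L^2$ on each tube $\{|x_i|,|x_j|\le4\}$.** We have
$$\hat B_\eta=(e^{4i\mathbf 1\cdot\xi}-1)^N(\eta^2+|\xi|^2)^{-s}(\hat\psi_\eta+\hat E_\eta).$$
After multiplication by $(1+|\xi|^2)^{s/2}$, the multiplier converges uniformly to a continuous function vanishing at infinity. It is therefore enough to prove the claim for $\mathsf M(D)E_\eta$, where $\mathsf M$ is continuous and compactly supported.

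Take the Fourier transform in the other $d-2$ variables, with frequency $\xi''$ in a compact set. For almost every $\xi''$ we obtain a distribution $E_{\eta,\xi''}\in H^{-s}(\mathbb R^2)$ supported in the quadrant $[0,\infty)^2$. The partial transform of $\mathsf M(D)E_\eta$ at $(x_i,x_j,\xi'')$ is $\langle E_{\eta,\xi''},v\rangle$, where $v$ ranges over a compact subset of $H^s(\mathbb R^2)$.

Let $O=(1,2)\times(-2,-1)$. An element of $H^{-s}(\mathbb R^2)$ supported in the quadrant is zero if its Fourier transform vanishes on $O$. Indeed, after division by $(1+i\xi_1)^s(1+i\xi_2)^s$, boundary uniqueness for Hardy spaces applies in each variable in turn.

By Hahn–Banach, functions supported off the quadrant, together with functions having spectrum in $-O$, span a dense subspace of $H^s(\mathbb R^2)$. By compactness, for every $\delta>0$ there is $C_\delta$ such that, uniformly over the relevant $v$,
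$$|\langle E_{\eta,\xi''},v\rangle|\le\delta\|E_{\eta,\xi''}\|_{H^{-s}}+C_\delta\|\hat E_{\eta,\xi''}\|_{L^2(O)} .$$
Square this and integrate in $(x_i,x_j,\xi'')$. The claim follows from Step 3 by letting $\eta\to0$ and then $\delta\to0$.

**Step 5: $F_j(u)=0$.** Choose a smooth $\omega$ with bounded derivatives, equal to one within distance 1 of $\Sigma$ and to zero beyond distance 2. By hypothesis $u-\omega(\cdot/\eta)u\in H^{s+1}$, so $F_j(u)=F_j(\omega(\cdot/\eta)u)$. Applying (6) to $\omega(\cdot/\eta)u$ and rescaling gives
$$F_j(u)=-2\big\langle\omega\psi_\eta+[A_\eta,\omega]U_\eta,\ \partial_j(\omega U_\eta)\big\rangle .$$
By Steps 3 and 4 and interpolation, $\omega U_\eta=\omega B_\eta\to0$ in $H^s$. It remains to bound the commutator in $H^{1-s}$. Write
$$[A_\eta,\omega]U_\eta=[A_\eta,\omega]B_\eta-\omega A_\eta(U_\eta-B_\eta).$$
The first term is bounded in $H^{1-s}$. In the second, $U_\eta-B_\eta$ vanishes within distance 4 of $K$. Split it according to its distance $t=4,8,16,\dots$ from $K$. The kernel bound, Young's inequality, and (8) bound the $L^2$ norm of the second term by $C\sum_tt^{-2s}t^{s+1/2}<\infty$. Hence $F_j(u)=0$.

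**Step 6: conclusion.** Since $\langle\psi,\partial_ju\rangle=0$, equation (6) gives
$$\Phi(te_j)=-2\int_0^t\langle\psi,\partial_j(T_{t'e_j}u-u)\rangle\,dt'\le2t\,\|\psi\|_{H^{1-s}}\sup_{t'\le t}\Phi(t'e_j)^{1/2}.$$
Thus $\Phi(te_j)^{1/2}\le Ct$ for every $j$, which means $u\in H^{s+1}$. ∎

## E Proof of Theorem 5.1

We use a blow-up argument in the manner of Simon (1997). Choose $\gamma\in(z,(d-k+3)/2)$ for which Proposition 4.3(b) holds. Set
$$\theta=d/2-1-\gamma>(k-5)/2,\qquad \lambda=\nu+\gamma=s-1-\theta .$$
Let $\rho=Rh$, $\varepsilon=1/R$, and $m=\rho/\ell$. All three tend to zero.

**Step 1: the design.** Put $\|u\|_h^2=\int_\Omega u^2+h^{2s}|u|_s^2$. Lemma A.1, rescaled to a subcube of side $h$ containing $x$, gives
$$u(x)^2\le Ch^{-d}\|u\|_h^2,\qquad x\in\Omega. \tag{9}$$
In this Hilbert norm, the independent forms $u\mapsto u(X_i)^2$ have rank one and norm at most $Ch^{-d}$. Their mean has norm at most one and trace at most $Ch^{-d}$. The operator Bernstein inequality (Minsker, 2017) shows that, with probability at least $1-Ch^{-d}e^{-nh^d/C}\to1$,
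$$\tfrac12\|u\|_h^2\le P_nu^2+h^{2s}|u|_s^2\le\tfrac32\|u\|_h^2\qquad\text{for all }u\in H^s. \tag{10}$$

For $t>0$ write $\mu_t=(nt^d)^{-1}\sum_i\delta_{X_i/t}$. Define
$$\|U\|_{(n)}^2=|U|_s^2+\varepsilon^{-2s}\int_{\Omega/\rho}U^2,\qquad e_n=\varphi q_\varepsilon\,(dx-\mu_\rho).$$
For large $n$, the function $\varphi q_\varepsilon$ is supported in $\Omega/\rho$, so $e_n$ is a sum of independent centered terms. By (9), its expected squared dual norm is at most
$$\frac{C\varepsilon^{2s-d}}{n\rho^d}\int(\varphi q_\varepsilon)^2\le\frac{CR}{nh^d}\to0 .$$
It therefore suffices to prove divergence along an arbitrary sequence of designs for which (10) holds and $e_n$ has dual norm at most one. Fix such a sequence.

**Step 2: removing the ripple.** Define
$$V_n=\varphi p_\varepsilon-\varepsilon^{s-1}(S_nf_n)(\rho\,\cdot),\qquad g_n=A_m(\varphi p_\varepsilon)-\varphi q_\varepsilon .$$
Since $\varepsilon^{s-1}f_n(\rho\,\cdot)=\varphi(p_\varepsilon+\varepsilon^{2s}q_\varepsilon)$, equation (1) becomes
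$$A_mV_n+\varepsilon^{-2s}V_n\mu_\rho=g_n+e_n. \tag{11}$$
By (3),
$$g_n=(A_m-A)(\varphi p_\varepsilon)+[A,\varphi]p_\varepsilon\ \longrightarrow\ g:=[A,\varphi]p\qquad\text{in }H^{-s}.$$
Outside any fixed neighborhood of $\operatorname{supp}\varphi$, and in particular near the origin, $|g_n|\le C(1+r)^{-d-2s}$. Lemma A.1 then gives $|\langle g_n,U\rangle|\le C\|U\|_{(n)}$.

Testing (11) against $V_n$ and using (10), we obtain $\|V_n\|_{(n)}\le C$. Thus $V_n$ is bounded in $H^s_{\rm loc}$, and $|V_n|\le C(1+r)^s$.

**Step 3: the slow solution is excited.** We claim that
$$N_n:=\max_{\varepsilon\le t\le1}t^{-\lambda}\|\chi V_n(t\,\cdot)\|_{H^s}\to\infty .$$
Otherwise, along a subsequence, $N_n$ is bounded and $V_n\to V$ locally uniformly and weakly in $H^s_{\rm loc}$. The bound on $\|V_n\|_{(n)}$ forces $V=0$ on $K$. Since $\mu_\rho$ and $e_n$ are supported in $K$, we have $AV=g$ on $K^c$.

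For $t\le1$ we have $\|\chi V(t\,\cdot)\|_{H^s}\le Ct^\lambda$. For $t\ge1$, Lemma A.1 applied to $V_n(t\,\cdot)$ gives the bound $Ct^\nu$ in the limit. Hence $|\chi_iV|_s\le C\min(2^{\gamma i},1)$, while $|\chi_ju_*|_s=C2^{-zj}$.

Because $0<z<\gamma$, Lemma A.2 applies. Together with (4), it gives
$$\langle g,u_*\rangle=\sum_j\langle AV,\chi_ju_*\rangle=\sum_i\langle\chi_iV,Au_*\rangle=0 .$$
This contradicts Proposition 4.4.

**Step 4: a nonzero limit at the corner.** Let $t_n$ attain the maximum that defines $N_n$. By Steps 2 and 3, $t_n\to0$. Put
$$W_n=\frac{V_n(t_n\cdot)}{N_nt_n^\lambda}.$$
Then $\|\chi W_n\|_{H^s}=1$, and
$$\|\chi W_n(t\,\cdot)\|_{H^s}\le t^\lambda\qquad\text{for }\varepsilon/t_n\le t\le1/t_n. \tag{12}$$
Combining (12) with Step 2 and $\lambda<s$ gives $|W_n|\le C(1+r)^s$ everywhere. Any subsequence thus has a further subsequence along which $W_n\to W$ locally uniformly and in $H^{s-1}_{\rm loc}$, and $t_n/\varepsilon$ converges in $[1,\infty]$.

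The support of $e_n$ stays away from the origin. On every fixed ball, (11) therefore becomes, for large $n$,
$$A_{mt_n}W_n+(t_n/\varepsilon)^{2s}W_n\mu_{\rho t_n}=t_n^{2s-\lambda}N_n^{-1}g_n(t_n\cdot), \tag{13}$$
and the right side tends to zero uniformly. Testing against $\omega^2W_n$ for real $\omega\in C_c^\infty$ gives
$$|\omega W_n|_s^2+(t_n/\varepsilon)^{2s}\!\int(\omega W_n)^2d\mu_{\rho t_n}\le\langle[A_{mt_n},\omega]W_n,\omega W_n\rangle+o(1). \tag{14}$$
If $W$ were zero, the right side would tend to zero by (3) with $a=s-1$. For $\omega=\chi$, this contradicts $\|\chi W_n\|_{H^s}=1$. So $W\ne0$.

**Step 5: the limit is nonzero on $K$.** Suppose first that $t_n/\varepsilon\to\infty$. The right side of (14) is bounded, so the rescaled form of (10) gives $\int_K(\omega W_n)^2\to0$. By (13), $W$ is a cone solution, and it satisfies (12) for all $t>0$. Proposition 4.3(b) gives $W=0$, a contradiction.

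Hence $t_n/\varepsilon$ is bounded. By (10), the measures $\mu_{\rho t_n}$ have locally bounded mass. If $W$ vanished on $K$, the measure term in (13) would tend to zero, and we would have $AW=0$ on all of $\mathbb R^d$. Then $\hat W$ would be supported at the origin. So $W$ would be a polynomial vanishing on $K$, and again $W=0$.

There is thus $y\in K$ with $W(y)\ne0$. For large $n$, the point $x_n=\rho t_ny$ lies in $\Omega$, and $\varphi(t_ny)=0$. Consequently $f_n(x_n)=0$ and
$$|S_nf_n(x_n)|=\varepsilon^{1-s}N_nt_n^\lambda|W_n(y)|\ge\tfrac12|W(y)|\,N_nR^\theta .$$
Since $N_n\to\infty$ and the initial subsequence was arbitrary, the theorem follows. ∎

## F Proof of Theorems 3.1 and 3.2

We first pass from a sequence of difficult functions to a single one.

**Lemma F.1.** *Let $v_n$ be deterministic functions, bounded in $C^\beta$. Suppose that $\Pr\{\|S_nv_n-v_n\|_\infty\ge r_n\}\to1$ along an infinite set of integers $n=2^j$. Then some $f_0\in C^\beta$ satisfies*
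$$\limsup_n\ \Pr\{\|\hat f_n-f_0\|_\infty\ge r_n/\log^3n\}=1 .$$

*Proof.* Let $f_0=\sum_jj^{-2}Z_jv_{2^j}$, summed over the given set, with $Z_j$ independent and uniform on $[-1,1]$. The series converges in $C^\beta$.

For $n=2^j$, condition on the design, the noise, and the other coefficients. The error is then $\|a+Z_jb\|_\infty$ for fixed functions $a$ and $b$, and $\|b\|_\infty\ge r_n/j^2$ with probability tending to one. By the triangle inequality, the values of $Z_j$ that make the error smaller than $r_n/\log^3n$ lie in an interval of length $2j^2/\log^3n\to0$.

The probability of so small an error, given all the $Z_j$, thus tends to zero in mean. It tends to zero almost surely along a subsequence. Fix one such realization. ∎

### F.1 Proof of Theorem 3.2

Here $h\asymp n^{-1/(2\nu+d)}$ and $nh^d\asymp h^{-2\nu}$. Let $a=\min(1,2\nu)$, and apply Theorem 5.1 with $R=h^{-a}/\log n$. Lemma F.1 then applies with $v_n=h^\beta f_n$ and $r_n=h^\beta R^\theta$. Any $\kappa$ strictly between $a(k-5)/2$ and $a\theta$ has the stated property. ∎

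### F.2 Proof of Theorem 3.1

Take $\theta>0$ from Theorem 5.1 with $k=5$. Set
$$h_*=n^{-1/(2\beta+d)},\qquad a=\min\Big\{1,\frac\beta{4s}\Big\},\qquad b=\min\Big\{\frac14,\frac\beta d,\frac{a\theta}{4\beta}\Big\}.$$
Along an infinite set of integers $n=2^j$, one of the following four cases holds throughout. In each case we obtain an error that exceeds $h_*^\beta$ by a fixed power of $n$. In Cases 1, 2, and 4, Lemma F.1 completes the argument.

**Case 1: $h/\ell\ge h_*^a$.** Let $u=S_n1$. If $\|1-u\|_\infty\le1/2$, testing (1) against $u$ gives
$$\tfrac14(h/\ell)^{2s}\le h^{2s}\langle A_{1/\ell}u,u\rangle=P_n[u(1-u)]\le\tfrac32\|1-u\|_\infty .$$
In any event, $\|S_n1-1\|_\infty\ge h_*^{\beta/2}/6$.

**Case 2: $h\ge h_*^{1-b}$.** Let $t=c_0h_*^{1-b}$, $f(x)=\cos(x_1/t)$, and $u=S_nf$. Comparison with the zero function gives $h^{2s}|u|_s^2\le1$.

Suppose $\|u-f\|_\infty\le1/2$. For an integer $N>s$, the difference $(T_{\pi te_1}-1)^Nu$ then has $L^2$ norm bounded below by a positive constant. By Plancherel's theorem, that norm is at most $Ct^s|u|_s\le Cc_0^s$. For small $c_0$ this is impossible. So $v_n=t^\beta f$ is bounded in $C^\beta$ and satisfies $\|S_nv_n-v_n\|_\infty\ge t^\beta/2\asymp h_*^{\beta-\beta b}$.

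**Case 3: $h\le t:=h_*^{1+b}$ and $h\le\ell$.** Place $M\asymp t^{-d}$ disjoint copies of a smooth bump of width $t$ in $\Omega$. Since $nt^d\ge h_*^{-\beta}$, a Chernoff bound shows that, with probability tending to one, each has empirical squared norm at least $t^d/C$.

For a linear combination $u$ of the bumps with coefficients $c_i$, interpolation between integer Sobolev norms gives
$$h^{2s}\langle A_{1/\ell}u,u\rangle\le Ct^d\sum_ic_i^2\le CP_nu^2 .$$
By the min–max principle, the symmetric matrix that maps responses to fitted values has at least $M$ eigenvalues of size at least $1/(1+C)$.

Take $f_0=0$. Given such a design, $\sum_i\hat f_n(X_i)^2$ dominates a fixed multiple of a chi-squared variable with $M$ degrees of freedom. With probability tending to one,
$$\|\hat f_n\|_\infty\ge C^{-1}(nt^d)^{-1/2}=C^{-1}h_*^{\beta-db/2}.$$

**Case 4: $h_*^{1+b}<h<h_*^{1-b}$ and $\ell/h>h_*^{-a}$.** Here $nh^d\ge h_*^{-\beta}$, so Theorem 5.1 applies with $R=h_*^{-a/2}$. For $v_n=h^\beta f_n$, with probability tending to one,
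$$\|S_nv_n-v_n\|_\infty\ge h^\beta R^\theta\ge h_*^{\beta+\beta b-a\theta/2}\ge h_*^{\beta-a\theta/4}.$$

All four exponents depend only on $d$, $\nu$, and $\beta$. Taking $\delta$ smaller than each gain absorbs the constants and logarithms. ∎
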